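\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Norm}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
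\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}_N}
\newcommand{\cW}{\mathcal{W}_N}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dto}{\xrightarrow{\ d\ }}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title[Multi-sub-fractional Brownian motion of unknown order]
{Maximum likelihood inference for drifted\\
multi-sub-fractional Brownian motion of unknown order:\\
spurious Hurst indices and a triple logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study maximum likelihood for a sum of a linear drift and independent sub-fractional,
or fractional, Brownian motions, sampled at $N$ points. The Hurst indices, the scales and
the number $m$ of components are all unknown, and no compactness or separation constraint
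is imposed. The behaviour changes when the largest true index $H_*$ crosses $3/4$. Above
this value the likelihood ratio statistic for $m+j$ against $m$ components has a finite
limit law. At or below it the statistic diverges like $2j\log\log\log N$, with an explicit
limit after centring, and all $j$ superfluous fitted indices converge to $H_*+1/4$, where
the process has no component. The estimators of the true components and of the drift
remain efficient. We deduce a necessary and sufficient condition on the penalty for
consistent selection of $m$, and show that the triple logarithm is the sharp price that
any test pays for not knowing the index of an additional component.
\end{abstract}

\maketitle

\section{Introduction}

The sub-fractional Brownian motion of Bojdecki, Gorostiza and Talarczyk \cite{BGT04} is,
up to a constant, the even part of a two-sided fractional Brownian motion. For
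$H\in(0,1)$ its covariance is
\begin{equation}\label{eq:cov}
  s^{2H}+t^{2H}-\tfrac12\bigl[(s+t)^{2H}+|s-t|^{2H}\bigr],\qquad s,t\ge0 .
\end{equation}
Sums of independent fractional or sub-fractional motions with different indices describe
data whose scaling exponent varies with the time scale \cite{Che01,MS23,SSZ26}. To use
such a model one has to estimate the indices and to decide how many there are.

Al-Harby, Mliki and Al-Ohali \cite{AMA26} give exact inference for a drift in
multi-sub-fractional noise when the indices are known and the components share one scale.
They ask for a theory with separate scales and with an estimated Hurst vector, and they
note that components with equal indices cannot be counted. For fractional noise with a
known number of components much is available. The likelihood theory of identifiable
stationary Gaussian models is developed in \cite{Dah89,LRR12,TYZ25}. Al-Harby and Mliki
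\cite{AM26} apply it to superpositions with a common scale, over a compact set of distinct
indices, and validate the plug-in Student interval for the drift. At high frequency,
Chong, Delerue and Mies \cite{CDM25} find the optimal rates for mixed semimartingales, and
Cai and Shang \cite{CS26} prove local asymptotic normality for a Brownian motion plus a
fractional one.

These likelihood results do not apply when more components are fitted than are present. A
superfluous component can have zero scale and an arbitrary index, or it can merge with a
true one. For independent observations from a finite mixture this difficulty is well
studied. With a compact parameter set the likelihood ratio typically converges to a
functional of a Gaussian process \cite{DG99}. With an unbounded one it can diverge, as
Hartigan \cite{Har85} discovered, and the rate is $\log\log N$ for normal and gamma
mixtures \cite{BC93,LS04,LPS03}. Minimal penalties for the order of a mixture are studied
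in \cite{GvH13}. We know of no corresponding result for superpositions of self-similar
processes, sub-fractional or fractional. This paper supplies one for both.

\subsection*{The fitted models and the results}
The data are $Y(h),\dots,Y(Nh)$, where
\begin{equation}\label{eq:model}
  Y(t)=\mu t+\sum_{r=1}^{m}\beta_rX^{H_r}(t),\qquad 0<H_1<\dots<H_m=H_*<1 .
\end{equation}
Let $L_k$ be the supremum of the exact log-likelihood over all drifts and all
superpositions of at most $k$ components, with free scales and with indices anywhere in
$(0,1)$. Put $\varsigma=2$ if $H_*<\frac34$ and $\varsigma=1$ if $H_*=\frac34$. For
$H_*\le\frac34$ we prove that
\begin{equation}\label{eq:intro}
  2(L_{m+j}-L_m)-2j\log\frac{\varsigma\log\log N}{4\pi}\dto-2\sum_{i=1}^{j}\log\Gamma_i ,
\end{equation}
where $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit Poisson process on $(0,\infty)$
(Theorem \ref{th:lr}). The $j$ superfluous fitted indices all converge in probability to
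$H_*+\frac14$. Thus two components fitted to an ordinary Brownian motion have indices
tending to $\frac12$ and $\frac34$. Since all the spare components are drawn to this
point, none is left to split a true one. The remaining parameters are therefore estimated
as efficiently as if $m$ were known, and the Student interval of \cite{AMA26}, computed
from the fitted covariance, asymptotically keeps its level and its length
(Theorem \ref{th:mle}). For $j=0$ these last two statements hold for every $H_*$, which
answers the estimation question of \cite{AMA26} at a fixed mesh.

For $H_*>\frac34$ the likelihood ratio has a finite limit law (Theorem \ref{th:above}).
The penalties that select $m$ consistently follow in both cases (Corollary
\ref{co:order}). Theorem \ref{th:detect} shows that the triple logarithm, with its
constant, is also the minimax detection boundary, so it is not a defect of the likelihood
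method.

The mechanism is as follows. The score for a new component of index $H_*+d$ gives weight
$i^{-2d}$ to the $i$th frequency. Near $d=\frac14$ these weights are on the border of
square summability, and two scores decorrelate when $|d-\frac14|$ changes by a large
factor. Between $1/\log N$ and $1$ there is room for order $\log\log N$ nearly independent
scores, and the square of the largest is about $2\log\log\log N$.

Two ingredients are borrowed. The gap $\frac14$ is known from the equivalence theorems of
Cheridito \cite{Che01} and van Zanten \cite{vZ07}. Reducing a divergent likelihood ratio
to the extremes of a stationary Gaussian process is the strategy of \cite{BC93,LS04}. The
work here lies in carrying out that reduction for the exact likelihood of strongly
dependent data, over the whole parameter set. The main tool is a comparison of the
whitened covariances with powers of a single Jacobi-type matrix (Proposition
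\ref{pr:jacobi}), which does not need stationary increments.

\section{The model and its likelihood}

\subsection{Standing assumptions}

\begin{assumption}\label{as:main}
In \eqref{eq:model} the processes $X^{H_r}$ are independent, and they are either all
sub-fractional Brownian motions (case S) or all fractional Brownian motions (case F). The
fitted components are of the same kind. The true values $m\ge1$, $\mu\in\R$, $\beta_r>0$,
$H_r$ and the mesh $h>0$ are fixed, and $N\to\infty$.
\end{assumption}

This assumption is in force throughout. We encode a superposition by the measure
\[
  \nu=\sum_rw_r\delta_{H_r},\qquad w_r=\beta_r^2h^{2H_r}(1-H_r).
\]
The true measure is $\nu_0$, and $\cM_k$ is the set of nonzero positive measures on
$(0,1)$ with at most $k$ atoms. We put
\[
  T=\log\log N .
\]
Positive constants $c,C$ may depend on the true parameters and on the fitted order, and
inequalities are asserted for large $N$. ``With high probability'' means with probability
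tending to one. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

\subsection{The covariance structure}

For $\lambda\in(0,\pi]$ write $x=\sin^2(\lambda/2)$; functions of $\lambda$ are also
regarded as functions of $x\in(0,1]$. Set
\[
  f_H=c_0(H)\,x\sum_{l\in\mathbb Z}|\lambda+2\pi l|^{-1-2H},\qquad
  c_0(H)=\frac{4\Gamma(2H+1)\sin\pi H}{1-H}.
\]
Fractional Gaussian noise has autocovariance
$\gamma_H(i)=\frac{1-H}{\pi}\int_0^\pi\cos(i\lambda)f_H\,d\lambda$
\cite[Prop.~2.1]{Ber94}. Put
\[
  f_\nu=\int f_H\,\nu(dH),\qquad f=f_{\nu_0},\qquad g_H=f_H/f,\qquad d=H-H_* .
\]

Let $\bU$ be the vector of centred increments $Y(ih)-Y((i-1)h)-\mu h$. For $\ba\in\R^N$
define
\[
  \widehat\ba(\lambda)=\sqrt2\sum_ia_i\sin\bigl((i-\tfrac12)\lambda\bigr)\quad\text{(S)},\qquad
  \widehat\ba(\lambda)=\sum_ia_i\bigl(\cos(i-\tfrac{N+1}2)\lambda,\ \sin(i-\tfrac{N+1}2)\lambda\bigr)\quad\text{(F)}.
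\]
Let $\bar\cH=\{\widehat\ba:\ba\in\R^N\}$, with the inner product of
$L^2(f\,d\lambda/\pi)$. Let $\cH$ be the hyperplane $\sum_ia_i=0$, which corresponds to
the contrasts that do not involve the drift. A \emph{block} is a space
$\{x^{k_0/2}(1-x)^{k_1/2}p(x):\deg p<n\}$ with $k_0\in\{0,1,2\}$ and $k_1\in\{0,1\}$.
Since $d\lambda=dx/\sqrt{x(1-x)}$, a block is a space of polynomials with the weight
\begin{equation}\label{eq:weight}
  \pi^{-1}f\,x^{k_0-1/2}(1-x)^{k_1-1/2}\quad\text{on }(0,1).
\end{equation}

\begin{lemma}\label{le:blocks}
For every $\nu$, $\Var_\nu(\ba^\top\bU)=\pi^{-1}\int_0^\pi|\widehat\ba|^2f_\nu\,d\lambda$.
In case S, $\bar\cH$ is a block with $k_0=1$. In case F, $\bar\cH$ is the orthogonal sum
of two blocks with $k_0=0$ and $k_0=1$, and $\cH$ is the orthogonal sum of two blocks with
$k_0=2$ and $k_0=1$. In both cases $\dim(\cH+x\cH)\le\dim\cH+2$.
\end{lemma}

\begin{proof}
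By \eqref{eq:cov}, unit sub-fractional increments have covariance
$\gamma_H(i-l)-\gamma_H(i+l-1)$. This gives the variance formula in case S, and case F is
immediate. Sines and cosines of integer or half-integer multiples of $\lambda$ are
polynomials in $x$ multiplied by $1$, $\sqrt x$, $\sqrt{1-x}$ or $\sqrt{x(1-x)}$, which
identifies the blocks. In case F the condition $\sum a_i=0$ says that the cosine
coordinate vanishes at $x=0$. Finally, multiplication by $x$ raises the degree by one.
\end{proof}

\begin{lemma}\label{le:g}
We have $f\asymp x^{1/2-H_*}$, and $x\,\frac{d}{dx}\log f$ is bounded. The map
$H\mapsto g_H$ extends holomorphically to a complex neighbourhood $\cO$ of $[0,1]$ on which
$\Re d\le d_1:=1-H_*/2$, and the following hold.
\begin{enumerate}
\item $|g_H|\le Cx^{-(\Re d)_+}$ on $\cO$, and $g_H\ge cx^2$ for $H\in[0,1]$.
\item For $H\in[H_*,1]$ we have $g_H\ge cx^{-d}$ and $g_H=c_1(H)x^{-d}+O(x^{\omega-d})$,
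      where $c_1$ is continuous and positive and $\omega\in(0,\frac18]$ is a constant.
\item The functions $\partial_H^lg_H$, for $H\in[0,1]$ and $l\ge0$, are linearly
      independent on every interval.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $f_H/x=c_0(H)\lambda^{-1-2H}+r_H(\lambda)$. The remainder $r_H$ is $c_0(H)$ times a
combination of two Hurwitz zeta functions, whose pole at $H=0$ is cancelled by the simple
zero of $c_0$. It is therefore analytic for $\Re H>-\frac12$ and $|\lambda|<2\pi$, and it
is even in $\lambda$. At $H=0$ one finds $f_H=2x$, and $c_0>0$ on $(0,1]$. The function
$f_H/x$ is convex on $(0,2\pi)$ and symmetric about $\pi$. Hence it is smooth in $x$ at
$x=1$, and $f_H\ge cx$ for $H\in[0,1]$. Together with $\lambda=2\sqrt x\,(1+O(x))$, these
facts give everything except (iii).

Suppose that a finite combination $D$ of derivatives in $H$ at points of $[0,1]$
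annihilates $f_H(\lambda)$ for $\lambda$ in an interval, hence in $(0,2\pi)$. Then
$D(c_0(H)\lambda^{-1-2H})$ is bounded as $\lambda\downarrow0$. The functions
$\lambda^{-1-2H}\log^l\lambda$ are unbounded and have distinct orders of growth, so the
distribution $c_0D$ vanishes. Thus $D$ is a multiple of evaluation at $H=0$. There
$f_H\ne0$, so $D=0$.
\end{proof}

\subsection{The likelihood function}

For a real function $g$ let $\bar M(g)$ and $M(g)$ be the symmetric operators on $\bar\cH$
and $\cH$ with quadratic form $\pi^{-1}\int|\widehat\ba|^2gf\,d\lambda$. Extend them
linearly to complex $g$. If $g$ is real and $|g|\le g'$, then $-M(g')\le M(g)\le M(g')$,
so both norms of $M(g)$ are bounded by those of $M(g')$. For complex $g$ this holds with a
factor $2$. The same is true of $\bar M$.

Under the true law, $\widehat\ba\mapsto\ba^\top\bU$ defines a standard Gaussian vector
$\eta\be+\xi$ in $\bar\cH$, where $\xi\in\cH$ and $\be$ is the unit normal to $\cH$ on the
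side $\sum a_i>0$. The vector $\xi$ does not involve $\mu$. Under $\nu$ the vectors
$\eta\be+\xi$ and $\xi$ have covariances
\[
  \bar A_\nu=\bar M(f_\nu/f),\qquad A_\nu=M(f_\nu/f).
\]
For a positive definite $A$ on $\cH$, with eigenvalues $a_i$, put
\[
  \ell(A)=-\tfrac12\log\det A+\tfrac12\langle\xi,(I-A^{-1})\xi\rangle,\qquad
  B(A)=-\log\E e^{\ell(A)/2}=-\frac14\sum_i\log\Bigl(1-\Bigl(\frac{a_i-1}{a_i+1}\Bigr)^2\Bigr).
\]
These are the log-likelihood ratio and the Bhattacharyya distance between $\Norm(0,A)$ and
$\Norm(0,I)$.

Let $\widehat\mu(\nu)$ be the generalised least squares estimator computed under $\nu$,
let $1/\kappa(\nu)$ be its variance under $\nu$, and put $\kappa_N=\kappa(\nu_0)$. Let
$L(\nu)$ be the log-likelihood maximised over the drift, normalised by $L(\nu_0)=0$. Then
$L_k=\sup_{\cM_k}L$.

\begin{lemma}\label{le:lik}
Let $\bb_\nu$ be the projection of $\bar A_\nu\be$ on $\cH$. Then
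\begin{gather*}
  L(\nu)=\ell(A_\nu)+\frac12\log\frac{\kappa(\nu)}{\kappa_N},\qquad
  \frac{\kappa_N}{\kappa(\nu)}=\min_{y\in\cH}\langle\be+y,\bar A_\nu(\be+y)\rangle,\\
  \sqrt{\kappa_N}\,\bigl(\widehat\mu(\nu)-\mu\bigr)=\eta-\langle A_\nu^{-1}\bb_\nu,\xi\rangle .
\end{gather*}
\end{lemma}

\begin{proof}
Factor the density into that of $\xi$ and that of $\eta$ given $\xi$. The second is normal,
with mean $\langle A_\nu^{-1}\bb_\nu,\xi\rangle$ and with the displayed minimum as its
variance. A change of drift by $t$ shifts $\eta$ by $t\sqrt{\kappa_N}$ and leaves $\xi$
unchanged. Now maximise over $t$.
\end{proof}

\begin{remark}\label{re:kappa}
Lemma \ref{le:blocks} also gives the lower bound on the variance of the drift estimator
asked for in \cite{AMA26}. Let $\mathbf 1$ be the vector of ones. Parseval's identity gives
$\sum a_i=\pi^{-1}\int\widehat\ba\cdot\widehat{\mathbf1}\,d\lambda$, and
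$|\widehat{\mathbf1}|\le C\min(N,1/\lambda)$. By Cauchy--Schwarz,
$\kappa_N\le h^2\pi^{-1}\int|\widehat{\mathbf1}|^2f^{-1}d\lambda\le CN^{2-2H_*}$. The
estimator $Y(Nh)/(Nh)$ gives the reverse inequality, so $\kappa_N\asymp N^{2-2H_*}$.
\end{remark}

\section{The whitened covariance}

\subsection{Comparison with a single matrix}

\begin{proposition}\label{pr:jacobi}
Let $J=M(x)$ have eigenvalues $x_1\le\dots\le x_{N-1}$.
\begin{enumerate}
\item $\|M(1/x)\|\le CN^2$, and $\|\bar M(x^{-d})\|\le CN^{2d}/(1-H_*-d)$ for
      $0\le d<1-H_*$.
\item $x_i=\sin^2\bigl(\pi(i+O(1))/(2N)\bigr)$ and $x_i\asymp(i/N)^2$, uniformly in $i$.
\item $M(1/x)-J^{-1}$ has rank at most $2$. For $0\le d\le d_1$ the operator
      $M(x^{-d})-J^{-d}$ is positive semidefinite with trace at most $CN^{2d}$.
\end{enumerate}
In particular, uniformly for $0\le d\le d_1$,
\begin{equation}\label{eq:norms}
  \|M(x^{-d})\|\le CN^{2d},\qquad\|M(x^{-d})\|_F^2\asymp\sum_{i<N}(N/i)^{4d}.
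\end{equation}
\end{proposition}

\begin{proof}
(i) The weight \eqref{eq:weight} is comparable with the Jacobi weight
$\varpi=x^{a}(1-x)^{k_1-1/2}$, where $a=k_0-H_*>-1$. The orthonormal Jacobi polynomial of
degree $i\le N$ is $O((i+1)^{a+1/2})$ on $[0,N^{-2}]$ \cite[Thm.~7.32.2]{Sze75}. Hence
$p^2\le CN^{2a+2}\int p^2\varpi$ there, for every $p$ of degree less than $N$. Splitting the
integral at $N^{-2}$ gives
\[
  \int x^{-d}p^2\varpi\le N^{2d}\Bigl(1+\frac{C}{1+a-d}\Bigr)\int p^2\varpi,\qquad0\le d<1+a .
\]
This proves both bounds, since $\cH$ lies in a sum of blocks with $k_0\ge1$.

(ii) In a block of dimension $n$, the eigenvalues of the compression of $x$ are the zeros
of the $n$th orthogonal polynomial for the weight. Multiplying a weight by $x^2$ and
lowering $n$ by one amounts to passing to a hyperplane. By interlacing, this changes the
counting function of the zeros by at most one. By Lemma \ref{le:g} there is an integer $l$
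such that $fx^{k_0+2l}$ increases and $fx^{k_0-2l}$ decreases. Markov's theorem
\cite[Thm.~6.12.2]{Sze75} says that multiplying a weight by an increasing function moves
every zero to the right. So the zeros for $x^{2l}$ times \eqref{eq:weight} lie between
those for $\varpi_0=x^{-1/2}(1-x)^{k_1-1/2}$ and those for $x^{4l}\varpi_0$. The zeros for
$\varpi_0$ are those of $\cos((n+k_1/2)\lambda)$ in $(0,\pi)$. Thus the block has
$nt/\pi+O(1)$ eigenvalues below $\sin^2(t/2)$, uniformly in $t\in[0,\pi]$. Summing over
the blocks, and interlacing once more in case S, gives the first assertion. The second
follows because $x_1\ge1/\|M(1/x)\|$ by Jensen's inequality.

(iii) Let $P$ be the orthogonal projection of the ambient $L^2$ space on $\cH$. By Lemma
\ref{le:blocks}, $(I-P)xP$ has rank at most $2$. For $y>0$, the Schur complement formula
then shows that $M((x+y)^{-1})^{-1}$ equals $J+y$ minus a positive semidefinite operator of
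rank at most $2$. Therefore
\[
  M\bigl((x+y)^{-1}\bigr)-(J+y)^{-1}
\]
is positive semidefinite of rank at most $2$. By (i) its trace is at most
$2\min(CN^2,1/y)$. Letting $y\downarrow0$ gives the first claim. The second follows on
integrating in $y$, by means of
$x^{-d}=\pi^{-1}\sin(\pi d)\int_0^\infty y^{-d}(x+y)^{-1}dy$ for $0<d<1$.
\end{proof}

For $d>0$ let $\cB_d$ be the Banach space of continuous $g$ on $(0,1]$ such that
$x^dg\to0$ at $0$, with norm $\sup x^d|g|$. Polynomials in $x$ are dense in it. By Lemma
\ref{le:g}, $H\mapsto g_H\in\cB_d$ is analytic on the part of $[0,1]$ where $H-H_*<d$.

\begin{lemma}\label{le:szego}
If $0<d<\frac14$, then $N^{-1}\tr(M(g)M(g'))\to\pi^{-1}\int_0^\pi gg'\,d\lambda$ uniformly
on compact subsets of $\cB_d$. Moreover there is a subspace $\cH'\subset\cH$ on which the
compression $M'(g)$ of $M(g)$ satisfies $\|M'(g)\|\le2\|g\|_{\cB_1}$ and
$N^{-1}\|M'(g)\|_F^2\to\pi^{-1}\int_{\pi/2}^\pi g^2d\lambda$, uniformly on compact subsets
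of $\cB_1$.
\end{lemma}

\begin{proof}
Let $\cH'$ be the intersection of the spectral subspace of $J$ for $[\frac12,1]$ with the
kernel of $M(1/x)-J^{-1}$. It has codimension at most $2$ in that spectral subspace, and
$M'(1/x)\le2I$, which gives the norm bound. By this and \eqref{eq:norms}, both sequences
of forms are uniformly bounded, so it suffices to treat polynomials $p$. For these,
$M(p)-p(J)$ has bounded norm and bounded rank, because $(I-P)xP$ does. Proposition
\ref{pr:jacobi}(ii) then turns the traces into Riemann sums.
\end{proof}

\subsection{Identifiability}

Write $\varphi[z_0,\dots,z_i]$ for the divided differences of a function of $H$, repeated
nodes being allowed. They are a standard means of comparing mixing measures whose atoms
may collide; see for instance \cite{WY20}. Let $\nu\in\cM_k$, put $K=k+m-1$, and let
$z_0,\dots,z_K$ include the atoms of $\nu$ and $\nu_0$. Newton's interpolation formula
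gives
\begin{equation}\label{eq:newton}
  \sqrt N\int\varphi\,d(\nu-\nu_0)=\sum_{i=0}^K\alpha_i\,\varphi[z_0,\dots,z_i],\qquad
  \alpha_i=\sqrt N\int\prod_{l<i}(H-z_l)\,d(\nu-\nu_0).
\end{equation}

\begin{lemma}\label{le:ident}
For all $\nu\in\cM_k$ we have $B(A_\nu)\ge c\min(N,|\alpha|^2)$. Consequently, if
$B(A_\nu)<cN$, then
\begin{equation}\label{eq:moments}
  \Bigl|\int\varphi\,d(\nu-\nu_0)\Bigr|\le C\|\varphi\|_{C^K[0,1]}\sqrt{B(A_\nu)/N}.
\end{equation}
\end{lemma}

\begin{proof}
The functions $g[z_0,\dots,z_i]$, $0\le i\le K$, depend continuously on
$z\in[0,1]^{K+1}$ as elements of $\cB_1$. By Lemma \ref{le:g}(iii) they are linearly
independent on $[\pi/2,\pi]$. By compactness and Lemma \ref{le:szego}, the operator
$E=M'(f_\nu/f-1)$ satisfies $\|E\|_F\ge c|\alpha|$ and $\|E\|\le C|\alpha|/\sqrt N$.
Passing to a marginal can only decrease the Bhattacharyya distance, so
$B(A_\nu)\ge B(I+E)\ge\frac14\|E\|_F^2/(2+\|E\|)^2$. This is the first claim, and
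\eqref{eq:moments} follows from \eqref{eq:newton}.
\end{proof}

\subsection{The critical window}

Fix $d_\circ=\min\{\frac18,\frac13(1-H_*)\}$, and put $H_\circ=H_*+d_\circ$ and
$d_2=\frac32d_\circ$. Then $d_2\le\frac3{16}$ and $d_2<1-H_*$, so Proposition
\ref{pr:jacobi} gives
\begin{equation}\label{eq:inner}
  \|M(g)\|_F\le CN^{1/2}\|g\|_{\cB_{d_2}},\qquad\|\bar M(g)\|\le CN^{3/8}\|g\|_{\cB_{d_2}} .
\end{equation}
This controls the indices in $[0,H_\circ]$. For $H\in[H_\circ,1]$ we use the coordinate
$u$ defined by
\begin{equation}\label{eq:u}
  \eps:=4d-1=\frac{\sinh u}{\log N},\qquad
  \rho:=\frac{d\eps}{du}\asymp\max\Bigl(|\eps|,\frac1{\log N}\Bigr).
\end{equation}
It ranges over an interval $\cU$. This interval is $[-T+O(1),T+O(1)]$ if $H_*<\frac34$, it
is $[-T+O(1),0]$ if $H_*=\frac34$, and it has bounded length if $H_*>\frac34$. By Lemma
\ref{le:g} and \eqref{eq:norms},
\begin{equation}\label{eq:size}
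  \|M(g_H)\|_F^2\asymp N^{1+\eps_+}/\rho .
\end{equation}
Put $Q(u)=M(g_H)/\|M(g_H)\|_F$ and $\bar Q(u)=\bar M(g_H)/\|M(g_H)\|_F$, the latter for
$H<1$.

\begin{lemma}\label{le:Q}
For $u\in\cU$ and $s\ge1$ we have $\|Q'(u)\|_F\le C$ and
$B(I+sQ(u))\ge c\min(s^{1/4},N)$.
\end{lemma}

\begin{proof}
Regard $M(g_H)$ as a holomorphic function of a complex variable $\eps'$ in the disc
$|\eps'-\eps|\le c\rho$, with $c$ small. Multiply it by $N^{-\eps'/2}$ if $\eps\ge0$, and
leave it unchanged otherwise. By Lemma \ref{le:g}(i) and \eqref{eq:norms}, the result has
Frobenius norm at most $C(N/\rho)^{1/2}$ on the disc. By \eqref{eq:size} it has this order
at the centre. Cauchy's estimate bounds its derivative with respect to $u$ by
$C(N/\rho)^{1/2}$. Normalising gives $\|Q'\|_F\le C$.

Since $M(g_H)\ge cJ^{-d}$, the $i$th largest eigenvalue of $Q$ is at least $cq_i$, where
\begin{equation}\label{eq:q}
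  q_i=q_i(u)=i^{-2d}\Bigl(\sum_{l<N}l^{-4d}\Bigr)^{-1/2}.
\end{equation}
So $B(I+sQ)\ge c\sum_i\min(1,s^2q_i^2)$. If $sq_1^2\le1$, the sum is at least
$s\sum q_i^2=s$. Otherwise $sq_i\ge s^{1/2}i^{-2}\ge1$ for all $i\le s^{1/4}$.
\end{proof}

For $H_*\le\frac34$ the \emph{critical window} is
\[
  \cW=\{u\in\cU:\sqrt T\le|u|\le T-\sqrt T\}.
\]
On it $|\eps|\asymp\rho\le e^{-\sqrt T}$ and $|\eps|\log N\ge\frac13e^{\sqrt T}$. The set
$\cU\setminus\cW$ has length $O(\sqrt T)$. Call a quantity \emph{negligible} if it is
uniformly $O(e^{-c\sqrt T})$ for some $c>0$. It stays negligible when multiplied by a power
of $T$.

\begin{proposition}\label{pr:window}
Let $H_*\le\frac34$ and $R(u)=\sech(u/2)$. For $u,u'\in\cW$ and $\|g\|_{\cB_{d_2}}\le1$, the
following are negligible:
\[
  \|\bar Q(u)\|,\qquad\|\bar Q'(u)\|,\qquad\tr\bigl(Q(u)Q(u')\bigr)-R(u-u'),\qquad
  N^{-1/2}\tr\bigl(M(g)Q(u)\bigr).
\]
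\end{proposition}

\begin{proof}
Proposition \ref{pr:jacobi}(i) and \eqref{eq:size} give
$\|\bar Q\|\le C\rho^{1/2}N^{-\eps_-/2}/(1-H)$, where $\eps_-=\max(-\eps,0)$. If
$H_*<\frac34$, then $1-H\ge c$ in the window. If $H_*=\frac34$, then $1-H=\eps_-/4$ and the
bound is at most $C\exp(\frac12T-\frac16e^{\sqrt T})$. It is negligible in both cases. The
same estimates hold, with other constants, on the disc used in Lemma \ref{le:Q}, so
Cauchy's estimate handles $\bar Q'$.

Let $q(u)$ be the operator with diagonal entries \eqref{eq:q} in an eigenbasis of $J$. We
make three replacements. First, replace $M(g_H)$ by $c_1(H)M(x^{-d})$; by Lemma
\ref{le:g}(ii) the error in Frobenius norm is $O(N^{1/2})$. Second, replace $M(x^{-d})$ by
$J^{-d}$, with error $O(N^{2d})$. Third, use
\[
  x_i^{-d}=\bigl(2N/(\pi i)\bigr)^{2d}\bigl(1+O(1/i+i/N)\bigr),
\]
with error $O(N^{2d}+N^{1/2})$. By \eqref{eq:size}, $\|Q(u)-q(u)\|_F\le C\rho^{1/2}$.

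Now $q_i$ is proportional to $i^{-(1+\eps)/2}$, and
$\sum_{i<N}i^{-1-y}=(1-N^{-y})/y+O(1)$ for $0<|y|\le1$. If $u$ and $u'$ have the same
sign, this gives
\[
  \sum_iq_i(u)q_i(u')=\frac{2\sqrt{\eps\eps'}}{|\eps+\eps'|}=\sech\frac{u-u'}2
\]
up to negligible terms. Suppose instead that $u'<0<u$. Then
$\sum_{i>\sqrt N}q_i(u)^2\le CN^{-\eps/2}$ and
$\sum_{i\le\sqrt N}q_i(u')^2\le CN^{-|\eps'|/2}$, so the inner product is negligible. So is
$R(u-u')$, because $u-u'\ge2\sqrt T$.

Finally $Q\ge0$, so $|\tr(M(g)Q)|\le\tr(M(x^{-d_2})Q)$. Replacing the two factors by
$J^{-d_2}$ and $q$ changes this by a negligible multiple of $N^{1/2}$. Since
$q_i\le C(\rho/i)^{1/2}$, what remains is at most
$C\rho^{1/2}\sum_i(N/i)^{2d_2}i^{-1/2}\le C(\rho N)^{1/2}$.
\end{proof}

\section{The likelihood near its maximum}

\subsection{Maximal inequalities}

A \emph{box} is a product of $n$ compact intervals of length at most one. For a symmetric
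$E$ put $W(E)=\langle\xi,E\xi\rangle-\tr E$, which has variance $2\|E\|_F^2$. The use of
Sobolev's inequality below is in the spirit of Ibragimov and Has'minskii \cite{IH81}.

\begin{lemma}\label{le:max}
Consider families that depend in a $C^1$ way on a point of a box. Let $\Lambda\ge1$; the
constants depend only on $n$.
\begin{enumerate}
\item If $A>0$ and $\|A^{-1/2}(\partial_iA)A^{-1/2}\|_F\le\Lambda$ for all $i$, then
      $\sqrt{B(A)}$ is $\Lambda/4$-Lipschitz in each coordinate, and for $y,b\ge0$,
      \begin{gather}
        \Prob\bigl(\sup\ell(A)\ge y\bigr)\le C\Lambda^ne^{-y},\label{eq:max1}\\
        \Prob\bigl(B(A)\ge b\text{ and }\ell(A)\ge-b/6\text{ at some point}\bigr)
        \le C\Lambda^ne^{-b/8}.\label{eq:max2}
      \end{gather}
\item If $F$ is a polynomial of degree at most two in $\xi$, and $F$ and all
      $\partial_iF$ have $L^2(\Prob)$ norm at most $y$, then $\E\sup|F|\le Cy$.
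\item If $\|E\|\le y\le\frac12$ and $\|E\|_F,\|\partial_iE\|_F\le\Lambda$, then
      $\E\sup\bigl|2\ell(I+E)-W(E)+\frac12\|E\|_F^2\bigr|\le Cy\Lambda^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Stretch the box to the unit cube. With $p=n+1$, Sobolev's inequality reads
$\sup|F|^p\le C\int(|F|^p+|\nabla F|^p)$. This gives (ii), since all moments of a Gaussian
polynomial of degree two are comparable.

For (i) put $\tau=(A-I)(A+I)^{-1}$. Then
$\partial_iB=\frac14\tr(\tau A^{-1/2}(\partial_iA)A^{-1/2})$ and $\|\tau\|_F^2\le4B$, which
gives the Lipschitz bound. After subdividing the cube we may take $\Lambda=1$. Under the
law $e^\ell d\Prob$, the derivative $\partial_i\ell$ is a centred Gaussian quadratic form
of variance at most $\frac12$. Hence $\E[e^\ell(1+|\nabla\ell|^p)^2]\le C$. Sobolev's
inequality for $e^{\ell/p}$ now gives $\E\sup e^\ell\le C$, and so \eqref{eq:max1}.
Applied to $e^{3\ell/(4p)}$ and followed by Cauchy--Schwarz, it gives
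\[
  \E\sup e^{3\ell/4}\le C\int\bigl(\E e^{\ell/2}\bigr)^{1/2}=C\int e^{-B/2}.
\]
If $B\ge b$ at one point of the cube, then $B\ge b/2-C$ on all of it. Markov's inequality
gives \eqref{eq:max2}.

In (iii) the difference equals $-W(E^2(I+E)^{-1})$ plus a deterministic term of size
$O(\|E\|\|E\|_F^2)$. The operator $E^2(I+E)^{-1}$ and its derivatives have Frobenius norm
at most $Cy\Lambda$, so (ii) applies.
\end{proof}

\subsection{Localisation}

Let $\theta=(w_1,H_1,\dots,w_m,H_m)$ parameterise the measures with $m$ atoms near
$\nu_0$, and let $\theta_0$ be the true value. Let $\cG_j$ be the set of measures
consisting of $m$ atoms with parameter $\theta=\theta_0+v/\sqrt N$ and of $j$ further
atoms, such that
\begin{equation}\label{eq:good}
  A_\nu=M(f_\theta/f)+\sqrt2\sum_{i=1}^js_iQ(u_i),\qquad
  v\in[-T,T]^{2m},\quad s\in[0,T]^j,\quad u\in\cW^j .
\end{equation}
The set $\cG_0$ is defined for every $H_*$.

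\begin{proposition}\label{pr:local}
Let $\nu$ range over $\cM_k$, where $k=m+j\ge1$ is fixed.
\begin{enumerate}
\item If $j<0$, then $L_k\le-cN$ with high probability.
\item If $j\ge0$ and $\delta>0$, then $\sup\ell(A_\nu)\le(j+\delta)\log T$ with high
      probability.
\item Let $j=0$, or let $j\ge1$ and $H_*>\frac34$. Then $\sup\ell(A_\nu)=O_\Prob(1)$.
      Uniformly on $\{L\ge-1\}$ we have $B(A_\nu)=O_\Prob(1)$ and
      $L(\nu)\le\ell(A_\nu)+o_\Prob(1)$. For $j=0$ this set lies in $\cG_0$ with high
      probability.
\item If $j\ge1$ and $H_*\le\frac34$, then $\{L\ge(j-\frac14)\log T\}\subset\cG_j$ with
      high probability.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $B=B(A_\nu)$ and $\ell=\ell(A_\nu)$.

\emph{Step 1: distant measures.} Write $\nu=e^t\nu_1$, where $\nu_1$ has a first atom of
weight $1$ and $k-1$ others with weights in $[0,1]$. Jensen's inequality and Proposition
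\ref{pr:jacobi}(i), used with one fixed $d>0$, give $\bar M(x^2)\ge cN^{-4}I$. By Lemma
\ref{le:g}(i),
\[
  \bar A_\nu\ge ce^tN^{-4}I,\qquad A_\nu\le Ce^tN^2I .
\]
The derivatives of $A_\nu$ in the $2k$ parameters have Frobenius norm at most $Ce^tN^3$,
for indices in the closed interval $[0,1]$. So Lemma \ref{le:max}(i) applies with
$\Lambda=CN^7$. The eigenvalue bounds also give $|t|\le C\log N+8B/N$. Hence for
$b\ge\log N$ the set $\{b\le B\le2b\}$ is covered by $Cb$ boxes. Apply \eqref{eq:max2} with
$b=2^lC_0\log N$, $l\ge0$, where $C_0$ is large. With high probability,
\begin{equation}\label{eq:far}
  B\ge C_0\log N\quad\Longrightarrow\quad\ell\le-B/12\ \text{ and }\ L(\nu)\le-B/24 .
\end{equation}
The last inequality uses $\log(\kappa(\nu)/\kappa_N)\le C\log N+|t|$, from Lemma
\ref{le:lik}.

Fix disjoint closed intervals $V_r\subset(0,H_\circ)$ centred at the true $H_r$. By
\eqref{eq:moments}, if $B\le cN$ with $c$ small, then $\nu$ has an atom in each $V_r$. This
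is impossible when $k<m$, and (i) follows.

\emph{Step 2: coordinates.} From now on let $j\ge0$ and $B\le C_0\log N$. Then $\nu$ has at
most $j$ atoms above $H_\circ$. Their total mass is at most $C\sqrt{B/N}$, by
\eqref{eq:moments} with a nonnegative $\varphi$ that vanishes at the true indices. So
\eqref{eq:moments} also holds for the restriction of $\nu$ to $[0,H_\circ]$. Applying
\eqref{eq:newton} to that restriction, we get
\begin{equation}\label{eq:coord}
  A_\nu=I+\Delta+\sqrt2\sum_{i=1}^js_iQ(u_i),\qquad
  \Delta=N^{-1/2}\sum_{i=0}^K\alpha_iM\bigl(g[z_0,\dots,z_i]\bigr),
\end{equation}
with $z\in[0,H_\circ]^{K+1}$, $|\alpha|\le C\sqrt B$, $s_i\ge0$ and $u_i\in\cU$. For an
unused atom we take $s_i=0$ and $u_i=\min\cU$, which is outside the window.

By \eqref{eq:inner}, $\|\Delta\|_F\le C|\alpha|$ and $\bar A_\nu\ge(1-o(1))I$. So
$L(\nu)\le\ell+o(1)$ by Lemma \ref{le:lik}. The Lipschitz bound for $\sqrt B$ along the
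segment from $A_\nu$ to $A_\nu-\Delta$ gives $B(A_\nu-\Delta)\le CB$. By monotonicity of
eigenvalues, $B(I+\sqrt2s_iQ(u_i))\le CB$ for each $i$. Lemma \ref{le:Q} then gives
$s_i\le C(1+B)^4$.

\emph{Step 3: counting.} Let $1\le b\le2C_0\log N$. The coordinates $(\alpha,z,s,u)$ of the
measures with $B\le b$ lie in $Cb^C(1+|\cU|)^j$ boxes. On these boxes the operator
\eqref{eq:coord} is at least $I/2$. By \eqref{eq:inner} and Lemma \ref{le:Q}, Lemma
\ref{le:max}(i) applies with $\Lambda=Cb^4$. Sum \eqref{eq:max2} over $b=2^lb_0$ and use
\eqref{eq:far}. For $b_0\ge12$ this gives
\begin{equation}\label{eq:peel}
  \Prob\bigl(B\ge b_0\text{ and }\ell\ge-2\text{ for some }\nu\bigr)
  \le C(1+|\cU|)^je^{-b_0/9}+o(1).
\end{equation}
In the situation of (iii) the factor $(1+|\cU|)^j$ is bounded. The two $O_\Prob(1)$ bounds
then follow from \eqref{eq:peel} and \eqref{eq:max1}.

In every case \eqref{eq:peel} allows us to assume $B\le C\log T$. This leaves
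$(\log T)^CT^j$ boxes, with $\Lambda\le(\log T)^C$, and \eqref{eq:max1} gives (ii). If
$H_*\le\frac34$, the coordinates with some $u_i\notin\cW$ lie in $(\log T)^CT^{j-1/2}$
boxes. By \eqref{eq:max1}, with high probability $\ell<(j-\frac14)\log T-1$ on all of
them.

The remaining measures have $j$ atoms in the window, hence exactly one in each $V_r$ and
no others. Apply \eqref{eq:moments} with $\varphi$ equal to $1$, and then to $H-H_r$, on
$V_r$, and equal to zero on the other intervals and above $H_\circ$. This gives
$|v|\le C\sqrt{\log T}$. Also $s_i\le C(\log T)^4$. So $\nu\in\cG_j$, which proves (iv) and
the last assertion of (iii).
\end{proof}

\subsection{The Gaussian approximation}

Let $\psi=\nabla_\theta\log f_\theta$ at $\theta_0$. Its coordinates are $g_{H_r}$ and
$w_r\partial_Hg_{H_r}$. Put
\[
  \zeta_N=\frac{W(M(\psi))}{2\sqrt N},\qquad
  \cI=\frac1{2\pi}\int_0^\pi\psi\psi^\top d\lambda ,
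\]
and let $\cI_N$ be the covariance matrix of $\zeta_N$. By Lemma \ref{le:szego},
$\cI_N\to\cI$, and $\cI$ is invertible by Lemma \ref{le:g}(iii). By \eqref{eq:inner} and
Lindeberg's theorem, $\zeta_N\dto\Norm(0,\cI)$. The variable $\eta$ is independent of
$\zeta_N$.

\begin{proposition}\label{pr:expand}
Let $j=0$, or let $j\ge1$ and $H_*\le\frac34$. For each $N$, on an extension of the
probability space, there is a centred stationary Gaussian process $Z$ with covariance $R$
such that, uniformly on $\cG_j$,
\[
  2L(\nu)=2v^\top\zeta_N-v^\top\cI_Nv+\Phi(s,u)+o_\Prob(1),\qquad
  \Phi(s,u)=2\sum_is_iZ(u_i)-\sum_{i,l}s_is_lR(u_i-u_l).
\]
The process $Z$ does not depend on $j$. Also $\|\bar A_\nu-I\|\to0$,
$\kappa(\nu)/\kappa_N\to1$ and $\sqrt{\kappa_N}(\widehat\mu(\nu)-\mu)=\eta+o_\Prob(1)$,
uniformly on $\cG_j$.
\end{proposition}

\begin{proof}
The parameter set in \eqref{eq:good} is a union of $O(T^{2m+2j})$ boxes. By
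\eqref{eq:inner} and Proposition \ref{pr:window}, $\bar A_\nu-I$ and its first derivatives
have negligible operator norm. The last three assertions follow from Lemma \ref{le:lik}
and from Lemma \ref{le:max}(ii) applied to $\langle A_\nu^{-1}\bb_\nu,\xi\rangle$.

The operator $E=A_\nu-I$ and its derivatives have Frobenius norm $O(T)$. Lemma
\ref{le:max}(iii) therefore gives $2L(\nu)=W(E)-\frac12\|E\|_F^2+o_\Prob(1)$ uniformly.
Replacing $f_\theta/f-1$ by $v^\top\psi/\sqrt N$ changes $E$ and its derivatives by
$O(T^2/\sqrt N)$ in Frobenius norm, which is harmless by Lemma \ref{le:max}(ii). Expand
$\|E\|_F^2$ by Proposition \ref{pr:window}. This yields the stated formula with
$Z_N(u)=W(Q(u))/\sqrt2$ in place of $Z$.

It remains to arrange that $\sup_{\cW}|Z_N-Z|=o_\Prob(1/T)$. Take a grid of mesh at most
$T^{-4}$ in $\cW$, with $n=O(T^5)$ points $u^{(i)}$, and put $Q_i=Q(u^{(i)})$. The
derivatives of $Z_N$ and $Z$ are bounded in $L^2(\Prob)$. So the largest oscillation of
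either process over a cell has second moment $O(nT^{-8})=O(T^{-3})$.

Let $F$ and $F'$ be the vectors of grid values of $Z_N$ and $Z$. Gaussian integration by
parts gives
$\E[F_i\varphi(F)]=\sum_l\E[\langle Q_i\xi,Q_l\xi\rangle\partial_l\varphi(F)]$.
Differentiating along $\sqrt t\,F+\sqrt{1-t}\,F'$, with $F'$ independent of $F$, as in
\cite[Sec.~6.1]{NP12}, we get
\[
  |\E\varphi(F)-\E\varphi(F')|\le\frac12\max_{i,l}\|\partial_i\partial_l\varphi\|_\infty
  \sum_{i,l}\E\bigl|\langle Q_i\xi,Q_l\xi\rangle-R(u^{(i)}-u^{(l)})\bigr| .
\]
Here $\langle Q_i\xi,Q_l\xi\rangle$ has mean $\tr(Q_iQ_l)$ and variance at most
$2\|Q_i\|^2$. So the sum, call it $\vartheta$, is negligible. Smoothing a $1$-Lipschitz
function by a Gaussian kernel of width $\vartheta^{1/2}$ changes it by at most
$(n\vartheta)^{1/2}$ and makes its second derivatives at most $\vartheta^{-1/2}$. Thus the
Wasserstein distance between the laws of $F$ and $F'$ is negligible. An optimal coupling,
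extended from $F'$ to the whole process $Z$, completes the proof.
\end{proof}

\subsection{The highest peaks}

Let $Z_{(1)}\ge Z_{(2)}\ge\cdots$ be the heights of the local maxima of $Z$ within
distance $2$ of $\cW$, and let $u_{(i)}$ be their positions. We use the following theorem
\cite[Sec.~9.5]{LLR83}. Consider a smooth standardised stationary Gaussian process whose
covariance satisfies $R(u)\log u\to0$, and put $\lambda_2=-R''(0)$. Then, as $T\to\infty$,
the points $(u/T,\ \frac{\sqrt{\lambda_2}}{2\pi}Te^{-Z(u)^2/2})$, taken over the positive
local maxima, converge to a unit Poisson process on $\R\times[0,\infty)$. Here
$\lambda_2=\frac14$, and $\cW/T$ tends to $[-1,\varsigma-1]$. Hence
\begin{equation}\label{eq:poisson}
  \Bigl(\frac{u_{(i)}}T,\ \frac{\varsigma T}{4\pi}e^{-Z_{(i)}^2/2}\Bigr)_{i\ge1}
  \dto(\Upsilon_i,\Gamma_i)_{i\ge1},
\end{equation}
where the $\Upsilon_i$ are uniform on $[-1,\varsigma-1]$, independent of each other and of
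the $\Gamma_i$.

\begin{lemma}\label{le:peaks}
The maximum of $\Phi$ over $[0,T]^j\times\cW^j$ is $\sum_{i\le j}Z_{(i)}^2+o_\Prob(1)$. If
a random point $(s,u)$ attains it up to $o_\Prob(1)$, then with high probability, after
relabelling, $s_i>0$ and $|u_i-u_{(i)}|\le2$ for every $i$.
\end{lemma}

\begin{proof}
By \eqref{eq:poisson}, with high probability $u_{(1)},\dots,u_{(j)}$ lie in $\cW$ and are
at least $\sqrt T$ apart. Taking $u_i=u_{(i)}$ and $s_i=Z_{(i)}$ gives the lower bound,
which is $2j\log T+O_\Prob(1)$.

Let $(s,u)$ be a near-maximiser. Each term $2s_iZ(u_i)-s_i^2$ is at most
$Z(u_i)_+^2\le2\log T+O_\Prob(1)$, and the terms $s_is_lR(u_i-u_l)$ are nonnegative. It
follows that $Z(u_i)>0$ and that
\[
  Z(u_i)^2=2\log T+O_\Prob(1),\qquad s_i=Z(u_i)+O_\Prob(1),\qquad
  s_is_lR(u_i-u_l)=O_\Prob(1)\quad(i\ne l).
\]
So $|u_i-u_l|\to\infty$ in probability.

Choose $\delta>0$ with $2-\delta>1+R(1)$, and put $y^2=(2-\delta)\log T$. Then
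\[
  \Prob\bigl(Z(0)>y,\ Z(1)>y\bigr)\le e^{-y^2/(1+R(1))}=o(1/T).
\]
So with high probability no excursion above $y$ that meets $\cW$ is longer than $2$. Each
$u_i$ is then within distance $2$ of a local maximum of height at least $Z(u_i)$, and these
maxima are distinct. This gives the upper bound. They must be the $j$ highest, because
$Z_{(j)}^2-Z_{(j+1)}^2$ has a limit law carried by $(0,\infty)$.
\end{proof}

\section{Large-sample behaviour}

\subsection{The likelihood ratio at and below $3/4$}

\begin{theorem}\label{th:lr}
Under Assumption \ref{as:main}, let $H_*\le\frac34$ and $j\ge1$. Then
\[
  \Bigl(2(L_{m+i}-L_{m+i-1})-2\log\frac{\varsigma\log\log N}{4\pi}\Bigr)_{1\le i\le j}
  \dto\bigl(-2\log\Gamma_i\bigr)_{1\le i\le j}.
\]
In particular \eqref{eq:intro} holds, and for every $y\in\R$,
\[
  \Prob\bigl(2(L_{m+1}-L_m)\le2\log\log\log N+y\bigr)\longrightarrow
  \exp\Bigl(-\frac{\varsigma}{4\pi}e^{-y/2}\Bigr).
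\]
\end{theorem}

\begin{proof}
Let $0\le i\le j$. Proposition \ref{pr:expand} and Lemma \ref{le:peaks} give
\begin{equation}\label{eq:sup}
  2\sup_{\cG_i}L=\zeta_N^\top\cI_N^{-1}\zeta_N+\sum_{l\le i}Z_{(l)}^2+o_\Prob(1).
\end{equation}
The right side is $2i\log T+O_\Prob(1)$. By Proposition \ref{pr:local}(iv), or (iii) when
$i=0$, the left side equals $2L_{m+i}$ with high probability. Take differences in $i$ and
use \eqref{eq:poisson}.
\end{proof}

\subsection{The estimators}

The supremum $L_k$ need not be attained. We call maximum likelihood estimator in $\cM_k$
any $\widehat\nu\in\cM_k$ with $L(\widehat\nu)=L_k-o_\Prob(1)$, and we put
$\widehat\mu=\widehat\mu(\widehat\nu)$.

\begin{theorem}\label{th:mle}
Under Assumption \ref{as:main}, let $j=0$, or let $j\ge1$ and $H_*\le\frac34$. With high
probability a maximum likelihood estimator in $\cM_{m+j}$ has $m+j$ atoms. They can be
labelled so that the following hold.
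\begin{enumerate}
\item The parameter $\widehat\theta$ of the first $m$ atoms satisfies
      \[
        \bigl(\sqrt N(\widehat\theta-\theta_0),\ \sqrt{\kappa_N}(\widehat\mu-\mu)\bigr)
        \dto\Norm(0,\cI^{-1})\otimes\Norm(0,1).
      \]
      The model with $m$ components is locally asymptotically normal, and
      $(\widehat\theta,\widehat\mu)$ is efficient in it.
\item The Student interval for $\mu$ of nominal level $1-\gamma$, computed with the fitted
      covariance, has coverage tending to $1-\gamma$. The ratio of its length to that of
      the interval computed with the true covariance tends to one in probability.
\item The other $j$ indices are
      \[
        \widehat H_{m+i}=H_*+\tfrac14\pm(\log N)^{-V_{N,i}},
      \]
      where the $V_{N,i}$ converge in law to independent uniform variables on $(0,1)$.
      The signs are asymptotically independent and fair if $H_*<\frac34$, and negative if
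      $H_*=\frac34$. In particular $\widehat H_{m+i}\to H_*+\frac14$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition \ref{pr:local} and \eqref{eq:sup}, $\widehat\nu\in\cG_j$ with high
probability. The expansion in Proposition \ref{pr:expand} separates $v$ from $(s,u)$. So
$\widehat v=\cI_N^{-1}\zeta_N+o_\Prob(1)$, and $(\widehat s,\widehat u)$ is a
near-maximiser of $\Phi$. Also $\sqrt{\kappa_N}(\widehat\mu-\mu)=\eta+o_\Prob(1)$. This
gives the limit in (i). By Lemma \ref{le:lik} and Proposition \ref{pr:expand}, the
log-likelihood ratio of $(\theta_0+v/\sqrt N,\ \mu+t/\sqrt{\kappa_N})$ is
\[
  L(\nu)-\frac{\kappa(\nu)}2\Bigl(\widehat\mu(\nu)-\mu-\frac t{\sqrt{\kappa_N}}\Bigr)^2+\frac{\eta^2}2
  =v^\top\zeta_N+t\eta-\frac12\bigl(v^\top\cI v+t^2\bigr)+o_\Prob(1).
\]
This is local asymptotic normality. The normalised estimation error equals the inverse
information applied to the central sequence, up to $o_\Prob(1)$, which is efficiency in
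the sense of H\'ajek and Le Cam.

The interval in (ii) has centre $\widehat\mu$ and half-length
$t_{N-1,1-\gamma/2}\,\widetilde\beta/\sqrt{\kappa(\widehat\nu)}$, where
$\widetilde\beta^2=\langle\xi,A_{\widehat\nu}^{-1}\xi\rangle/(N-1)$ is the residual
variance. By Proposition \ref{pr:expand}, both $\widetilde\beta$ and
$\kappa(\widehat\nu)/\kappa_N$ tend to one in probability. This proves (ii).

On the window, \eqref{eq:u} gives $|H-H_*-\frac14|=(\log N)^{|u|/T-1+o(1)}$, and the sign
of $H-H_*-\frac14$ is that of $u$. So (iii) follows from Lemma \ref{le:peaks} and
\eqref{eq:poisson}.
\end{proof}

\begin{remark}\label{re:infill}
If $m=1$, the laws of the statistics $L_k-L_1$ and of the fitted indices do not depend on
$\mu$, $\beta_1$ or $h$, by location and scale equivariance. Theorem \ref{th:lr} and
Theorem \ref{th:mle}(iii) then hold for an arbitrary mesh $h=h_N$. In particular they
cover a Brownian motion sampled at high frequency on a fixed interval.
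\end{remark}

\subsection{The likelihood ratio above $3/4$}

Here the limit has the form familiar from \cite{DG99}. Let $G$ be the isonormal Gaussian
process for the norm $|\phi|_2^2=(2\pi)^{-1}\int_0^\pi\phi^2d\lambda$. Let $\cT$ be the
span of the coordinates of $\psi$, and put
\[
  \widetilde g_H=g[H_1,H_1,\dots,H_m,H_m,H],\qquad
  \cC_j=\cT+\Bigl\{\sum_{i=1}^js_i\widetilde g_{z_i}:s_i\ge0,\ z_i\in[0,1]\Bigr\}.
\]

\begin{theorem}\label{th:above}
Under Assumption \ref{as:main}, let $H_*>\frac34$. Then, jointly in $j\ge0$,
\[
  2L_{m+j}\dto\sup_{\phi\in\cC_j}\bigl(2G(\phi)-|\phi|_2^2\bigr)<\infty .
\]
\end{theorem}

\begin{proof}
Fix $d\in(1-H_*,\frac14)$, so that $H\mapsto g_H\in\cB_d$ is analytic on all of $[0,1]$.
Let $\Psi$ be the set of functions $\phi=\sum_{i\le K}\alpha_ig[z_0,\dots,z_i]$, where
$K=2m+j-1$ and $z\in[0,1]^{K+1}$. It contains $\cC_j$, and it contains
$\phi_\nu=\sqrt N(f_\nu/f-1)$ for every $\nu\in\cM_{m+j}$. On $\Psi$ we have
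$|\phi|_2\asymp|\alpha|$ by Lemma \ref{le:g}(iii).

Put $G_N(\phi)=W(M(\phi))/(2\sqrt N)$. On bounded subsets of $\Psi$, Lemmas
\ref{le:max}(iii) and \ref{le:szego} and \eqref{eq:norms} give
\[
  2\ell\bigl(I+N^{-1/2}M(\phi)\bigr)=2G_N(\phi)-|\phi|_2^2+o_\Prob(1)
\]
uniformly. On these sets $G_N$ converges in law to $G$ in the uniform norm. Indeed the
finite-dimensional laws converge by Lindeberg's theorem, and tightness follows from the
Sobolev embedding, the derivatives in $(\alpha,z)$ being bounded in every $L^p(\Prob)$.
The limit is continuous in $z$ and linear in $\alpha$, so the supremum in the statement is
finite. By Proposition \ref{pr:local}(iii) and Lemma \ref{le:ident}, only bounded
$\phi_\nu$ matter, and for them $L\le\ell+o_\Prob(1)$.

For the upper bound it therefore suffices to show that every limit point of a bounded
sequence $\phi_{\nu_N}$ lies in $\cC_j$. Let $\Pi(H)=\prod_r(H-H_r)^2$. Modulo $\cT$ we
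have $g_H=\Pi(H)\widetilde g_H$, and so $\phi_{\nu_N}=\int\widetilde g_H\,d\widetilde\nu_N$
with $\widetilde\nu_N=\sqrt N\,\Pi\,\nu_N\ge0$. By \eqref{eq:newton} the mass of
$\widetilde\nu_N$ is bounded. Pass to a subsequence along which $\widetilde\nu_N$ and all
the atoms of $\nu_N$ converge. At least one atom tends to each $H_r$. If only one does,
\eqref{eq:newton} puts it within $O(N^{-1/2})$ of $H_r$, and its $\widetilde\nu_N$-mass
tends to zero. So each atom of the limit of $\widetilde\nu_N$ uses up one of the $j$ spare
atoms of $\nu_N$, as required.

For the lower bound, take $\phi\in\cC_j$ whose $z_i$ lie in $(0,1)$ and differ from the
true indices. Such elements are dense. Add to $\nu_0$ atoms at the $z_i$ of weights
$s_i/(\sqrt N\,\Pi(z_i))$, and move $\theta$ by a suitable multiple of $N^{-1/2}$. Then
$\phi_{\nu_N}\to\phi$. By Proposition \ref{pr:jacobi}(i), $\|\bar A_{\nu_N}-I\|\to0$, so
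$L(\nu_N)=\ell(A_{\nu_N})+o(1)$. Taking maxima over finite sets of such $\phi$ completes
the proof.
\end{proof}

\subsection{Selecting the number of components}

Fix $\bar k>m$ and a penalty $0\le p_N=o(N)$. Let $\widehat m$ be the smallest maximiser of
$2L_k-kp_N$ over $1\le k\le\bar k$.

\begin{corollary}\label{co:order}
If $H_*\le\frac34$, the law of $\widehat m-m$ is within $o(1)$ in total variation of that
of $\min(P_N,\bar k-m)$, where $P_N$ is Poisson with mean
\[
  \Lambda_N=\frac{\varsigma}{4\pi}\,e^{-p_N/2}\log\log N .
\]
Hence $\Prob(\widehat m=m)\to1$ if and only if $p_N-2\log\log\log N\to\infty$. If
$H_*>\frac34$, then $\Prob(\widehat m=m)\to1$ if and only if $p_N\to\infty$.
\end{corollary}

\begin{proof}
By Proposition \ref{pr:local}(i), $\widehat m\ge m$ with high probability. Let
$H_*\le\frac34$, and pass to a subsequence along which $\Lambda_N$ converges in
$[0,\infty]$. By Theorem \ref{th:lr}, the successive increments of the criterion beyond
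$m$, minus $2\log\Lambda_N$, converge jointly to the decreasing sequence $-2\log\Gamma_i$.
So in the limit $\widehat m-m$ counts the $i\le\bar k-m$ with $\Gamma_i<\lim\Lambda_N$.

If $H_*>\frac34$, the increments are tight by Theorem \ref{th:above}. The limit of
$2(L_{m+1}-L_m)$ is unbounded, since it dominates the squared positive part of a standard
normal variable.
\end{proof}

Thus for $H_*\le\frac34$ Akaike's criterion, $p_N=4$, selects the largest permitted order
with probability tending to one. The penalty $p_N=3\log\log\log N$ is consistent for every
true parameter, and Theorem \ref{th:mle} with $j=0$ then applies to the selected model.

\subsection{A bound valid for every test}

Suppose that $\mu$ and $\nu_0$ are known. Consider testing $\nu_0$ against all
$\nu=\nu_0+w\delta_H$ with $w>0$, $H\in(0,1)$ and $B(A_\nu)\ge b$. Let $\mathcal R_N(b)$ be
the infimum, over all tests, of the size plus the largest probability of an error of the
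second kind. Any single alternative can be detected as soon as $B(A_\nu)\to\infty$.

\begin{theorem}\label{th:detect}
If $H_*\le\frac34$, then $\mathcal R_N(a\log\log\log N)$ tends to $1$ for $0<a<\frac14$ and
to $0$ for $a>\frac14$. If $H_*>\frac34$, then $\mathcal R_N(b_N)\to0$ whenever
$b_N\to\infty$.
\end{theorem}

\begin{proof}
Reject when $\sup_{\cM_{m+1}}\ell(A_\nu)>y$. Take $y=(1+\delta)\log T$ in the first case
and $y=b_N$ in the second. By Proposition \ref{pr:local} the size tends to zero. Under an
alternative, let $e_i\ge0$ be the eigenvalues of $A_\nu-I$. For $0<t\le\frac12$,
\[
  -\log\E_\nu e^{-t\ell(A_\nu)}=\sum_i\int_0^{e_i}\frac{t(1-t)\,e\,de}{2(1+te)(1+e)}
  \ge4t(1-t)B(A_\nu),
\]
with equality at $t=\frac12$. So the probability of acceptance is at most
$\exp\{t(y-4(1-t)b)\}$. This tends to zero in the first case if $a>\frac14$ and $t,\delta$
are small, and in the second case with $t=\frac12$.

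For the lower bound we use the truncated second moment method; see \cite{IS03}. Let
$a<a'<\frac14$, and choose $\delta>0$ with $4a'(1+2\delta)<1-\delta$. Take
$n=\lfloor T^{1-\delta}/2\rfloor$ points $u^{(l)}\in\cW$ that are $T^\delta$ apart. Let
$\nu_l\in\cG_1$ have coordinates $v=0$, $u=u^{(l)}$ and $s^2=8a'\log T$. Since $\|Q\|$ is
negligible, $B(A_{\nu_l})=s^2/8+o(1)$, so each $\nu_l$ is an alternative. By Lemma
\ref{le:lik} and Proposition \ref{pr:expand}, the average of their likelihood ratios is
\[
  (1+o_\Prob(1))\,\frac1n\sum_{l=1}^n\exp\bigl(sZ(u^{(l)})-s^2/2\bigr).
\]
The vector $(Z(u^{(l)}))_l$ is within $o(1)$ in total variation of a standard normal
vector, because $R$ decays exponentially. For independent normals, discard the terms with
$Z(u^{(l)})>(1+\delta)s$. Their contribution to the average has mean $o(1)$. What remains
has variance at most $n^{-1}e^{(1/2+\delta)s^2}\to0$. So the average likelihood ratio tends
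to one in probability. It has mean one, so it converges in $L^1$, and $\mathcal R_N\to1$.
\end{proof}

\section{Discussion and concluding remarks}

Maximum likelihood for a sub-fractional or fractional superposition needs no knowledge of
the indices or the scales, and only an upper bound on their number. With a penalty above
the threshold of Corollary \ref{co:order} it finds the order, estimates all the parameters
efficiently, and gives an interval for the drift that is asymptotically equivalent to the
one available when the covariance is known.

Without a penalty the fit has to be read with care. When $H_*\le\frac34$ it reports
components with longer memory than anything in the data. Their indices settle near
$H_*+\frac14$, and each of them raises the likelihood by an amount that would eventually be
significant against any fixed chi-square quantile. Neither feature is evidence that the
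component exists.

All the results are limit theorems. Their natural parameter is $\log\log N$, so convergence
should be expected to be very slow, and we do not propose the limit in Theorem \ref{th:lr}
as a source of critical values for samples of practical size. For $m=1$ the null law
depends only on $N$ and $H_*$, by Remark \ref{re:infill}, and can be simulated. We have not
carried out a numerical study.

Three questions are left open.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item \emph{No bound on the order.} Our constants depend on the number of fitted
      components. The length of the window suggests that the likelihood ratio over all
      mixing measures is of order $\log\log N$ when $H_*\le\frac34$.
\item \emph{Strong consistency.} Corollary \ref{co:order} concerns convergence in
      probability. The almost sure threshold, studied for independent mixtures in
      \cite{GvH13}, requires the joint behaviour of the windows at different sample sizes.
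\item \emph{A shrinking mesh with several true components.} The true weights then vary with
      $N$, and Lemma \ref{le:ident} has to be replaced by a bound that follows them.
\end{enumerate}

\end{document}
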